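\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Quadratic Growth Can Replace Strong Convexity in the Proximal Incremental Aggregated Gradient Method at Every Subcritical Step Size, under Arbitrary Bounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a transfer theorem for the proximal incremental aggregated gradient (PIAG) method with convex smooth components and a constant step size. Fix any class of bounded delay sequences that is closed under time shifts; the delays may be aperiodic or adversarial. Suppose that at some step size PIAG converges on strongly convex problems, uniformly over dimensions, problems and delays for each value of the modulus. Then at every smaller step size it converges linearly on every convex problem with quadratic growth, in both function values and iterates. The two problem classes therefore have the same critical step size. The proof lifts each run under quadratic growth to a run on a strongly convex problem of higher dimension. The resulting rate is independent of the dimension, but it is not explicit.
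\end{abstract}

\section{Introduction}
Regularized learning and many distributed estimation tasks lead to the convex problem
\begin{equation}\label{main}
\min_{x\in\RR^d}\ \Phi(x)=\sum_{n=1}^N f_n(x)+h(x),
\end{equation}
where the $f_n$ are smooth and $h$ may be non-smooth. When $N$ is large, or the components are held by different machines, fresh gradients of all components are not available at each iteration. The proximal incremental aggregated gradient (PIAG) method uses old ones:
\begin{equation}\label{piag}
x_{k+1}=\prox_{\alpha h}\Big(x_k-\alpha\sum_{n=1}^N\nabla f_n(x_{k-\tau_k^n})\Big),\qquad k\ge0 .
\end{equation}
Here $\alpha>0$ is the step size, the integers $\tau_k^n\geq0$ are the delays, and $\prox_{\alpha h}(y)$ minimizes $\alpha h(x)+\frac12\|x-y\|^2$. Unless stated otherwise, $x_j=x_0$ for $j<0$.

Linear convergence of \eqref{piag} was first proved under strong convexity. Zhang \cite{Z} obtained it under quadratic growth, a weaker condition that allows flat directions and many minimizers. His proof uses a particular Lyapunov function and covers the step sizes for which that function can be controlled. This leaves a more basic question. Is there a range of step sizes in which strong convexity is what keeps the delayed iteration convergent, so that quadratic growth cannot replace it? We show that, for dimension-free guarantees, there is no such range.

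\subsection{Related work}
Rates for aggregated gradient methods under strong convexity appear in \cite{GOP,AFJ,VGO} and, recently, in \cite{ZHM}. Under quadratic growth, with delays at most $\tau$ and condition number $\eta$, the complexity $O(\eta(\tau+1)^2\log\frac1\varepsilon)$ of \cite{Z} was improved to $O(\eta(\tau+1)\log\frac1\varepsilon)$ in \cite{FJ}; see \cite{ZDGP} for Bregman growth conditions. Each of these results gives a sufficient bound on the step size. Growth conditions for methods without delays are studied in \cite{DL,KNS,NNG}. The discussion in \cite{ADLR} shows that non-unique minimizers are a serious obstacle to the analysis of methods with memory.

Known reductions between problem classes, such as \cite{AH}, call the algorithm on a sequence of modified objectives. They give no information on the iterates of the unmodified method.

Our proof borrows three ideas. Treating a run as data subject to interpolation inequalities comes from performance estimation \cite{DT,THG}. Disproving convergence by interpolating a cycle is the approach of \cite{GDT}. Adding orthogonal, time-shifted pieces of trajectories is familiar from the lossless S-procedure \cite{MT}.

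\subsection{Main contribution}
Theorem~\ref{thm} shows that a dimension-free convergence guarantee for PIAG on strongly convex problems implies linear convergence under quadratic growth at all smaller step sizes. The guarantee is used as a black box. It need not come from a Lyapunov function or give a linear rate, and its constants may deteriorate arbitrarily as the modulus tends to zero. The delays may range over any bounded shift-closed class, including the class of all sequences bounded by $\tau$. Apart from its endpoint, the resulting range of step sizes is the largest possible.

Adding $\frac\mu2\|x\|^2$ to the objective and letting $\mu\to0$ does not prove this. Strong convexity takes about $1/\mu$ iterations to act, and nothing keeps the perturbed run close to the original one for that long. We instead leave the original gradients unchanged and use them to drive auxiliary coordinates. These coordinates supply the missing curvature, unless the table of stored gradients is nearly periodic. A periodic table is treated separately.

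\section{Assumptions}
The numbers $N$, $\tau$ and $L_1,\dots,L_N>0$ are fixed throughout.
\begin{itemize}
\item[A1.] Each $f_n$ is convex and has an $L_n$-Lipschitz gradient.
\item[A2.] The function $h:\RR^d\to(-\infty,\infty]$ is proper, closed and convex.
\item[A3.] The delay sequence $(\tau_k^n)_{k\ge0,\,1\le n\le N}$ belongs to a fixed nonempty set $\Omega$ of sequences with values in $\{0,\dots,\tau\}$. The set $\Omega$ is closed under the shift $(\tau_k^n)\mapsto(\tau_{k+1}^n)$.
\item[A4.] The set $\cX$ of minimizers is nonempty, and for some $\beta>0$,
$$\Phi(x)-\Phi^*\ge\tfrac\beta2\,d^2(x,\cX)\quad\text{for all }x,$$
where $\Phi^*=\min\Phi$ and $d(x,\cX)$ is the distance from $x$ to $\cX$.
\end{itemize}
For example, $\Omega$ may consist of all sequences bounded by $\tau$, of those that refresh one component per iteration, or of the shifts of a single sequence.

The last assumption concerns the method. It says that a step size $\bar\alpha>0$ works under strong convexity.
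\begin{itemize}
\item[A5.] For all $\mu,\varepsilon>0$ there is an integer $T$ with the following property. In any dimension, let A1--A3 hold, let $h$ be finite, and let each of $f_1,\dots,f_N,h$ be $\mu$-strongly convex. Then PIAG with step size $\bar\alpha$ and any $x_0$ satisfies
$$\|x_k-x^*\|^2\le\varepsilon\big(\|x_0-x^*\|^2+\Phi(x_0)-\Phi^*\big)\quad\text{for all }k\ge T,$$
where $x^*$ is the minimizer.
\end{itemize}
A5 asks for convergence only when every summand is strongly convex. It therefore follows from any such guarantee that assumes strong convexity of $\sum_nf_n$, of $h$, or of $\Phi$.

\section{Main results}
Fix $0<\alpha<\bar\alpha$. Put $\ell_n=\alpha L_n$ and $\bar\ell_n=\bar\alpha L_n$ for $n\geq1$. The index $n=0$ refers to the regularizer, with $1/\bar\ell_0=0$.

Given the delays, a \emph{record} on an interval of integers consists of positions $Z_k$ and slopes $U_k^n$ in a real Hilbert space, and real values $\phi_k^n$, for $0\le n\le N$. We require
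\begin{equation}\label{rec}
U^0_{k+1}=Z_k-Z_{k+1}-\sum_{n=1}^NU^n_{k-\tau_k^n}
\end{equation}
whenever $k-\tau$ and $k+1$ lie in the interval. The \emph{size} of the record at $k$ is the largest of $\|Z_k\|$ and the $\|U_k^n\|$. Its \emph{slacks} are
$$Q^n_{ij}=\phi_j^n-\phi_i^n+\langle U_i^n,Z_i-Z_j\rangle-\frac1{2\bar\ell_n}\|U_i^n-U_j^n\|^2 .$$
They may be negative, and they satisfy
\begin{equation}\label{sym}
Q_{ij}^n+Q_{ji}^n=\langle U_i^n-U_j^n,Z_i-Z_j\rangle-\|U_i^n-U_j^n\|^2/\bar\ell_n .
\end{equation}
Records with the same delays can be \emph{added} with weights $w_s\ge0$: multiply their vectors by $\sqrt{w_s}$ and take the orthogonal direct sum, and add their values with weights $w_s$. The slacks then add with weights $w_s$. In every sum below, only finitely many terms are nonzero at each index.

The first lemma is a form of the interpolation theorem of Taylor, Hendrickx and Glineur.

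\begin{lemma}\label{interp}
Let $0<\mu\le\frac12\min_{n\geq1}\bar\ell_n$. Suppose a record on a finite interval satisfies
\begin{equation}\label{sc}
Q_{ij}^n\ge\mu\|Z_i-Z_j\|^2\quad\text{for all }n,i,j.
\end{equation}
Then on the span of its vectors there are finite $\mu$-strongly convex functions $\hat f_0,\dots,\hat f_N$ with $\hat f_n(Z_k)=\phi_k^n$ and $U_k^n\in\partial\hat f_n(Z_k)$. For $n\ge1$, $\hat f_n$ has an $\bar\ell_n$-Lipschitz gradient.
\end{lemma}

Indeed, for $n\ge1$, \cite[Theorem 4]{THG} provides $\hat f_n$ if
$$Q^n_{ij}\ge\frac{\mu}{2(1-\mu/\bar\ell_n)}\big\|Z_i-Z_j-(U_i^n-U_j^n)/\bar\ell_n\big\|^2\quad\text{for all }i,j.$$
Since \eqref{sym} is nonnegative, this norm is at most $\|Z_i-Z_j\|$, so \eqref{sc} suffices. For $n=0$, take $\hat f_0(z)=\max_i\{\phi_i^0+\langle U_i^0,z-Z_i\rangle+\frac\mu2\|z-Z_i\|^2\}$.

A \emph{run} is a sequence generated by \eqref{piag} with step size $\alpha$, under A1--A4, from arbitrary points $x_{-\tau},\dots,x_0$. Write
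$$d_k=d(x_k,\cX),\qquad D_k=\max_{0\le j\le\tau}d_{k-j}.$$
A constant is \emph{uniform} if it depends only on $\alpha,\bar\alpha,\beta,\Omega,N,\tau$ and the $L_n$. The next lemma is the lifting on which the theorem rests.

\begin{lemma}\label{lift}
Suppose A5 holds. There are uniform constants $k_0$ and $C$ with the following property. For every run with $D_0>0$ there are numbers $\rho_k>0$ with $D_k\le C\rho_k$ and $\rho_k\le C^kD_0$, and a record on $\{k\ge k_0\}$ with the same delays, of size at most $C\rho_k$, such that
$$Q_{ij}^n\ge\rho_i^2+\rho_j^2\quad\text{for all }n\text{ and all }i\ne j .$$
\end{lemma}

\begin{theorem}\label{thm}
Suppose A5 holds at the step size $\bar\alpha$. Let $0<\alpha<\bar\alpha$ and $\beta>0$. Then there are uniform constants $C$ and $q\in(0,1)$ with the following property. In any dimension, under A1--A4 and from any $x_0$, PIAG with step size $\alpha$ converges to a point $x_\infty\in\cX$, and
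\begin{equation}\label{rate}
\Phi(x_k)-\Phi^*+\frac1{2\alpha}\|x_k-x_\infty\|^2\le Cq^k\,d^2(x_0,\cX)\quad\text{for all }k\ge1 .
\end{equation}
\end{theorem}

We add three remarks.
\begin{itemize}
\item \emph{The critical step sizes coincide.} Let $\alpha_{\rm sc}$ be the supremum of the step sizes that satisfy A5. Let $\alpha_{\rm qg}$ be the supremum of those at which \eqref{rate} holds, with uniform constants, for every $\beta>0$. Strong convexity implies A4, so $\alpha_{\rm qg}\le\alpha_{\rm sc}$. Theorem~\ref{thm} gives the reverse inequality. Hence $\alpha_{\rm qg}=\alpha_{\rm sc}$ for every $\Omega$ in A3. This common value is positive by \cite[Theorem 1]{Z}.
\item \emph{The inequality $\alpha<\bar\alpha$ must be strict.} Take $N=1$, $\tau=0$ and $\bar\alpha=2/L_1$. The gradient step is nonexpansive and the proximal map of a strongly convex function is a contraction, so A5 holds. Yet $f_1(x)=L_1x^2/2$ and $h=0$ give $x_k=(-1)^kx_0$.
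\item \emph{The rate is not explicit.} One step of the proof uses compactness, and we obtain no formula for $q$ in terms of $\beta$. For the step sizes covered by \cite{Z,FJ}, those papers give more quantitative information. We do not know whether $1-q$ can be taken proportional to $\beta$, as $\beta\to0$, throughout $(0,\alpha_{\rm sc})$.
\end{itemize}

\section{Proofs}
We assume A5 throughout. The letters $c,C$ denote positive constants that may change from line to line. They are uniform unless another dependence is stated.

\subsection{Estimates for a run}
Multiply all functions by $\alpha$. The step size becomes $1$, and $\nabla f_n$ becomes $\ell_n$-Lipschitz. Subtract from each $f_n$ its linearization at a fixed minimizer, add these linearizations to $h$, and subtract the optimal value from $h$. The iterates do not change. With $f_0=h$, the functions $f_0,\dots,f_N$ are now nonnegative and their sum vanishes on $\cX$. Hence each of them vanishes on $\cX$.

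Consider a run with $D_0>0$, and let $x'$ denote the projection of $x$ onto $\cX$. For $n\ge1$ put $u_k^n=\nabla f_n(x_k)$ and $t_k^n=u^n_{k-\tau_k^n}$. We call $t_k=(t_k^1,\dots,t_k^N)$ the \emph{table}, and use the same term for records. Put also
$$u^0_{k+1}=x_k-x_{k+1}-\sum_{n\ge1}t_k^n\in\partial h(x_{k+1}),\qquad \sigma_k=\sum_{n\ge1}\|t_k^n\|,\qquad \Delta_k=\sum_{j=k-\tau}^k\|x_{j+1}-x_j\|.$$
The data $(x_k,u_k^n,f_n(x_k))$, $k\ge1$, form a record. By convexity and smoothness its slacks satisfy
\begin{equation}\label{margin}
Q^0_{ij}\ge0,\qquad Q_{ij}^n\ge\kappa\|U_i^n-U_j^n\|^2\quad(n\ge1),\qquad\text{where }\kappa=\min_{n\ge1}\Big(\frac1{2\ell_n}-\frac1{2\bar\ell_n}\Big)>0 .
\end{equation}
We have $\|u_k^n\|\le\ell_nd_k$ for $n\ge1$, so $\sigma_k\le CD_k$. For $y\in\cX$ and $k\ge0$,
\begin{align}
\|x_{k+1}-y\|^2+\|u^0_{k+1}\|^2&\le(\|x_k-y\|+\sigma_k)^2,\label{firm}\\
\|x_{k+1}-y\|^2&\le\|x_k-y\|^2+2\sigma_k\Delta_k,\label{fejer}\\
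d_{k+1}&\le C\Delta_k.\label{eb}
\end{align}
Inequality \eqref{firm} follows from $\langle u^0_{k+1},x_{k+1}-y\rangle\ge0$. For \eqref{fejer}, use also $\langle t_k^n,x_{k-\tau_k^n}-y\rangle\ge0$ to get $\langle x_k-x_{k+1},x_{k+1}-y\rangle\ge-\sigma_k\Delta_k$. For \eqref{eb}, the subgradient $\sum_{n\ge0}u^n_{k+1}$ of the objective has norm at most $C\Delta_k$, so convexity and A4 give $d_{k+1}^2\le C\Delta_kd_{k+1}$. Note that \eqref{firm} yields
\begin{equation}\label{step}
\max\{d_{k+1},\|u^0_{k+1}\|\}\le d_k+\sigma_k,\qquad\|x_{k+1}-x_k\|\le CD_k .
\end{equation}

We next show that the table controls the distance to $\cX$: for a uniform $a\in(0,1)$,
\begin{equation}\label{iss}
D_k\le C\Big(a^kD_0+\sum_{j=0}^{k-1}a^{k-j}\sigma_j\Big).
\end{equation}
Let $m$ be large, and suppose first that $\sigma_k\le m^{-2}D_s$ for $s\le k<s+m$. Take $y=x_s'$ in \eqref{firm}. Then $\|x_k-y\|\le2D_s$ on this interval, and summing gives $\sum_{k=s}^{s+m-1}\|x_{k+1}-x_k\|^2\le CD_s^2$, with $C$ independent of $m$. Thus some $k\in[s+\tau,s+m-\tau)$ has $\Delta_k\le CD_s/\sqrt m$. By \eqref{eb} and \eqref{step}, $D_{s+m}\le(C/\sqrt m+1/m)D_s$. Fix $m$ so that this factor is at most $\frac12$. If the supposition fails, then $D_s\le m^2\sum_{k=s}^{s+m-1}\sigma_k$. Since $D_{k+1}\le D_k+\sigma_k$, in both cases
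$$D_{s+m}\le\tfrac12D_s+C\sum_{k=s}^{s+m-1}\sigma_k .$$
Iterating proves \eqref{iss} with $a=2^{-1/m}$.

Fix $\lambda\in(a,1)$ and $\nu_0\in(0,\frac14\min_{n\geq1}\bar\ell_n]$ with $\lambda(1-\nu_0Na^{-\tau})\ge a$. For $\nu\in(0,\nu_0]$, to be chosen later, define $\rho_j=D_0$ for $j\le0$ and
\begin{equation}\label{rho}
\rho_{k+1}=\lambda\Big(\rho_k+\sigma_k-\nu\sum_{n\ge1}\rho_{k-\tau_k^n}\Big).
\end{equation}
Induction gives $\rho_{k+1}\ge a(\rho_k+\sigma_k)$. By \eqref{iss} and \eqref{step}, for $0\le n\le N$,
\begin{equation}\label{size}
a\rho_k\le\rho_{k+1}\le C\rho_k,\qquad D_k+\|u^n_{k+1}\|+\|x_{k+1}-x_k\|\le C\rho_k\qquad(k\ge0).
\end{equation}
In particular $0\le f_n(x_k)\le\|u_k^n\|d_k\le C\rho_k^2$ for $k\ge1$. Summing \eqref{fejer} gives
\begin{equation}\label{diff}
\|x_k-x_s'\|^2\le C\sum_{j=s}^k\rho_j^2\qquad(k\ge s\ge\tau).
\end{equation}
None of these constants depends on $\nu$.

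\subsection{Strongly convex records slow down}
The following lemma is the only place where A5 is applied directly.

\begin{lemma}\label{slow}
For all $\mu,\varepsilon>0$ there is $T$ with the following property. Let a record on $[-\tau,M]$ satisfy \eqref{sc}, and let its delays for $0\le k<M$ agree with those of an element of $\Omega$. If $B>0$ and $\|U_j^n\|\le B$ for all $n$ and all $j\le0$, then $\|Z_{k+1}-Z_k\|\le\varepsilon B$ for $T\le k<M$.
\end{lemma}

\begin{proof}
By scaling, let $B=1$. We first arrange the initialization required in A5. Replace the data at negative indices by the data at $0$, and redefine $U_1^0,\dots,U_\tau^0$ by \eqref{rec}. Each of these vectors changes by at most $2N$. Among the slacks with $i,j\ge0$, only $Q^0_{ij}$ with $1\le i\le\tau$ and $j\ne i$ are affected, and they satisfy
$$Q_{ij}^0\ge\tfrac\mu2\|Z_i-Z_j\|^2-2N^2/\mu .$$

Let $y_k$ be the scalar PIAG iterates with unit step and $y_0=1$ for the functions $h(y)=y^2/2$ and $f_n(y)=by^2/2$. Here $b>0$ is chosen with $bN3^\tau\le\frac13$ and $b\le\bar\ell_n/2$ for all $n\geq1$. By induction, $y_k/3\le y_{k+1}\le y_k/2$. The corresponding record has $Q^0_{ij}=\frac12(y_i-y_j)^2$ and $Q_{ij}^n\ge\frac b4(y_i-y_j)^2$ for $n\geq1$. For the affected pairs, $|y_i-y_j|\ge3^{-\tau}/2$.

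Add this record with a large weight depending on $\mu$. The sum satisfies \eqref{sc} on $[0,M]$ with some small $\mu'>0$ independent of $M$ and of the given record. By Lemma~\ref{interp} and \eqref{rec}, its positions are the PIAG iterates with step size $\bar\alpha$ for the strongly convex functions $\hat f_n/\bar\alpha$. The sum of the slopes at index $0$ is a subgradient of $\sum_n\hat f_n$, and its norm is bounded in terms of $\mu$. By strong convexity, so are the initial distance to the minimizer and the initial gap. Now A5 makes both $Z_k$ and $Z_{k+1}$ close to the minimizer for $k\geq T$.
\end{proof}

\subsection{Probes and periodic tables}
Given vectors $e_k^n$ ($n\geq1$), $\theta\in(0,1)$ and $\nu\in[0,\nu_0]$, a \emph{probe} is a solution of
\begin{equation}\label{probe}
Y_{k+1}=\theta\Big(Y_k-\sum_{n\ge1}\big(e^n_{k-\tau_k^n}+\nu Y_{k-\tau_k^n}\big)\Big).
\end{equation}
It defines a record with positions $Y_k$ and
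\begin{align*}
U_k^0&=(\theta^{-1}-1)Y_k,&\phi_k^0&=\tfrac12(\theta^{-1}-1)\|Y_k\|^2,\\
U_k^n&=e_k^n+\nu Y_k,&\phi_k^n&=\langle e_k^n,Y_k\rangle+\tfrac\nu2\|Y_k\|^2\qquad(n\ge1).
\end{align*}
Direct substitution and $\nu\le\bar\ell_n/4$ give
\begin{equation}\label{pslack}
\begin{aligned}
Q^0_{ij}&=\tfrac12(\theta^{-1}-1)\|Y_i-Y_j\|^2,\\
Q^n_{ij}&\ge\tfrac\nu4\|Y_i-Y_j\|^2-\|e_i^n-e_j^n\|\,\|Y_j\|-\|e_i^n-e_j^n\|^2/\bar\ell_n\qquad(n\ge1).
\end{aligned}
\end{equation}
The sequence $\rho_k$ is a probe, with $\theta=\lambda$ and $e_k^n=-\|u_k^n\|$. A \emph{table probe} lives in the $N$-fold product of the space. Its input $e_k^n$ has the slope of component $n$ at index $k$ in slot $n$, and zeros elsewhere. Thus $\sum_ne^n_{k-\tau_k^n}$ is the table $t_k$.

\begin{lemma}\label{periodic}
Let a record on $\{k\le0\}$ satisfy \eqref{margin}, and let every finite segment of its delays be an initial segment of an element of $\Omega$. Suppose that $\|Z_i-Z_j\|^2\le B|i-j|$ for some $B$, and that the table $(t_k)_{k<0}$ is periodic. Then $Z_k$ is constant.
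\end{lemma}

\begin{proof}
In this proof, constants may depend on the record. Let $p$ be the least period of the table, and put $w_k=Z_k-Z_{k-p}$. By \eqref{rec}, $w_k-w_{k+1}=U^0_{k+1}-U^0_{k+1-p}$. By \eqref{sym} with $n=0$,
$$\|w_{k+1}\|^2+\|w_k-w_{k+1}\|^2\le\|w_k\|^2 .$$
The $w_k$ are bounded. So as $k\to-\infty$, $\|w_k\|$ increases to a limit $b$, and $w_k-w_{k+1}\to0$. For fixed $m$ this gives $\|Z_k-Z_{k-mp}\|\to mb$. Hence $m^2b^2\le Bmp$ for all $m$, and $b=0$. Thus $Z_k$ has period $p$. By \eqref{margin} and \eqref{rec}, so do all slopes and values. It remains to exclude $p\ge2$.

Suppose $p\ge2$. The sequence $Y_k=-\sum_{l\ge1}\theta^lt_{k-l}$ is a periodic table probe with $\nu=0$. If $i\not\equiv j\pmod p$, then $Y_i-Y_j$ is a nonzero power series in $\theta$, because $p$ is the least period. Fix a small $\theta>0$ for which all these differences are nonzero. Add the probe to the record with a small weight, and use the same letters for the sum. Only finitely many data occur, so \eqref{margin} and \eqref{pslack} give
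$$Q^0_{ij}\ge c\|Z_i-Z_j\|^2,\qquad Q_{ij}^n\ge c\|U_i^n-U_j^n\|\quad(n\ge1),\qquad\|Z_{k+1}-Z_k\|\ge c .$$
As in Lemma~\ref{interp}, the data with $n=0$ are interpolated by a finite strongly convex function $H$. Its proximal map is a contraction.

We now make the other components strongly convex. On $[-M-\tau,0]$, keep the positions and the data with $n=0$ at the first $\tau+1$ indices. For a small $\delta>0$, continue by
$$\tilde U_k^n=U_k^n+\delta\tilde Z_k\quad(n\ge1),\qquad\tilde Z_{k+1}=\prox_H\Big(\tilde Z_k-\sum_{n\ge1}\tilde U^n_{k-\tau_k^n}\Big).$$
The contraction property gives $\|\tilde Z_k-Z_k\|\le C\delta$ by induction, with $C$ independent of $M$ and $\delta$. Define the remaining $\tilde U_k^0\in\partial H(\tilde Z_k)$ by \eqref{rec}, and set
$$\tilde\phi_k^0=H(\tilde Z_k),\qquad\tilde\phi_k^n=\phi_k^n+\langle U_k^n,\tilde Z_k-Z_k\rangle+\tfrac\delta2\|\tilde Z_k\|^2\quad(n\ge1).$$
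Then $\tilde Q_{ij}^0\ge c\|\tilde Z_i-\tilde Z_j\|^2$, and for $n\ge1$,
\begin{align*}
\tilde Q^n_{ij}&=Q_{ij}^n-\Big\langle U_i^n-U_j^n,\ \tilde Z_j-Z_j+\frac{\delta}{\bar\ell_n}(\tilde Z_i-\tilde Z_j)\Big\rangle+\Big(\frac\delta2-\frac{\delta^2}{2\bar\ell_n}\Big)\|\tilde Z_i-\tilde Z_j\|^2\\
&\ge(c-C\delta)\|U_i^n-U_j^n\|+\tfrac\delta4\|\tilde Z_i-\tilde Z_j\|^2 .
\end{align*}
For a fixed small $\delta$ we obtain arbitrarily long records that satisfy \eqref{sc} with one $\mu>0$. Their initial slopes are bounded, and their steps are bounded away from zero. This contradicts Lemma~\ref{slow}.
\end{proof}

\subsection{Nearby times}
For a run and $r\ge1$, let $Y^r$ be the table probe with $\theta_r=a/(r+1)$, the same $\nu$ as in \eqref{rho}, and $Y_j^r=0$ for $j\le0$. Then $\|Y_k^r\|\le\rho_k$, because by induction
$$\|Y^r_{k+1}\|\le\theta_r(\rho_k+\sigma_k+\nu Na^{-\tau}\rho_k)\le a(\rho_k+\sigma_k)\le\rho_{k+1}.$$

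\begin{lemma}\label{near}
For every $m$ there is an integer $J\ge1/\nu_0$ such that, with $\nu=1/J$, every run with $D_0>0$ satisfies
$$|\rho_i-\rho_j|+\sum_{r=1}^J\|Y_i^r-Y_j^r\|\ge\rho_j/J\qquad\text{whenever }J\le i<j\le i+m .$$
\end{lemma}

\begin{proof}
Otherwise there is a violating run and pair for every large $J$. Along a subsequence, $j-i$ equals a fixed $p$. Shift time so that $j=0$, and translate so that the iterate at this time is the origin. Divide all vectors and all $\rho_k$ by the value of $\rho$ at this time, and divide function values by its square.

By \eqref{size}, $\rho_k\le a^k$ for $k\le0$, and all data at each fixed $k\le0$ stay bounded as $J\to\infty$. Take a diagonal subsequence along which each delay is eventually constant, all scalars converge, and all inner products among iterates, slopes and slots of the probes converge. The limiting inner products form a positive semidefinite kernel, so they are realized by vectors in a Hilbert space. We obtain a record on $\{k\le0\}$ that satisfies \eqref{margin}. By A3, its delays are as required in Lemma~\ref{periodic}. In the limit,
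$$Y^r_{k+1}=\theta_r(Y_k^r-t_k),\qquad\rho_{k+1}=\lambda(\rho_k+\sigma_k),\qquad Y_0^r=Y_{-p}^r,\qquad\rho_0=\rho_{-p}=1 .$$

Since $\|Y_k^r\|+\|t_k\|\le Ca^k$ and $\theta_r<a$, we have $Y_k^r=-\sum_{l\ge1}\theta_r^lt_{k-l}$. The power series $\sum_{l\ge1}\theta^l(t_{-l}-t_{-p-l})$ therefore converges for $|\theta|<a$ and vanishes at every $\theta_r$. As $\theta_r\to0$, its coefficients are zero. So $t_k$ and $\sigma_k$ have period $p$. Running the recursion for $\rho$ backward from $\rho_0=\rho_{-p}$ shows that $\rho_k$ has period $p$ too, and in particular is bounded.

By \eqref{diff}, the limiting positions satisfy $\|x_k-x_s\|^2\le B|k-s|$ for some $B$. Lemma~\ref{periodic} shows that they are constant. Then \eqref{eb} and $\sigma_k\le CD_k$ give $\sigma_k=0$. Hence $\rho_0=\lambda^p\rho_{-p}$, a contradiction.
\end{proof}

\subsection{Distant times}

\begin{lemma}\label{far}
There are uniform $m$ and $C$, independent of $\nu\in(0,\nu_0]$, with the following property. Every run with $D_0>0$ has a record on $\{k\ge m\}$, of size at most $C\rho_k$, with $Q_{ij}^n\ge-C(\rho_i^2+\rho_j^2)$ for all $n,i,j$, and $Q_{ij}^n\ge\rho_i^2+\rho_j^2$ when $|i-j|>m$.
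\end{lemma}

\begin{proof}
For small $b,\epsilon>0$, take positions and slopes
$$S_k=(x_k-x_k',\ \sqrt\epsilon\,\rho_k),\qquad V_k^n=\big(u_k^n,\ \sqrt\epsilon\,(b\rho_k-\|u_k^n\|)\big)\quad(n\ge1),$$
and define $V_k^0$ for $k\geq1$ by \eqref{rec}. We claim that
\begin{equation}\label{star}
\langle V_k^n,S_k\rangle-\|V_k^n\|^2/\bar\ell_n\ge c\rho_k^2\qquad(0\le n\le N,\ k\geq1).
\end{equation}

The first entry of $V_k^0$ is $u_k^0+x_k'-x_{k-1}'$. Its inner product with $x_k-x_k'$ is nonnegative, by convexity of $h$ and the projection inequality. By \eqref{rho}, the second entry is at least $\sqrt\epsilon\,(\lambda^{-1}-1-bNa^{-\tau-1})\rho_k$. Fix $b\le\frac12\min_{n\geq1}\bar\ell_n$ so that this coefficient is positive.

For $n\ge1$, cocoercivity gives $\langle u_k^n,x_k-x_k'\rangle\ge\|u_k^n\|^2/\ell_n$. So the left side of \eqref{star} is at least
$$2\kappa\|u_k^n\|^2+\epsilon\big(\tfrac b2\rho_k^2-\rho_k\|u_k^n\|-\|u_k^n\|^2/\bar\ell_n\big).$$
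This is at least $\epsilon b\rho_k^2/4$ once $\epsilon(1/b+1/\bar\ell_n)\le2\kappa$. Fixing such an $\epsilon$ proves \eqref{star}.

For each $s\ge1$, form a record that keeps $S_k$ and $V_k^n$ ($n\ge1$) for $s\le k<s+W$ and replaces them by zero elsewhere. Define $U^0$ by \eqref{rec}, and put $\phi_k^n=\|U_k^n\|^2/(2\bar\ell_n)$. This record has size at most $C\rho_k$ and vanishes outside $[s,s+W+\tau]$. Also $U_k^0=V_k^0$ for $s+\tau<k<s+W$.

Add these records with weights $1/W$, and let $m=W+\tau$. If $i,j\ge m$ and $|i-j|>m$, no summand is nonzero at both indices. Each summand then contributes $\langle U_i^n,Z_i\rangle-\|U_i^n\|^2/\bar\ell_n$, which vanishes unless $i$ lies in its window. Estimate \eqref{star} applies to all but at most $\tau+1$ of these $W$ windows, so $Q^n_{ij}\ge(c-C/W)\rho_i^2$. Fix $W$ large and rescale the record so that $Q_{ij}^n\ge2\rho_i^2$. Adding $\rho_k^2$ to every value $\phi_k^n$ turns this into $Q_{ij}^n\ge\rho_i^2+\rho_j^2$. The bound for arbitrary pairs follows from the bounds on the sizes and values.
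\end{proof}

\subsection{Removing the drift along the solution set}
The losses in \eqref{pslack} will be paid for by the margin \eqref{margin}. The run itself cannot serve for this, since it may travel along $\cX$ over distances much larger than $\rho_k$. We cut it into pieces and return each piece to its starting point.

\begin{lemma}\label{local}
For every $\varepsilon>0$ there are $k_\varepsilon$ and $C_\varepsilon$ with the following property. Every run with $D_0>0$ has a record on $\{k\ge k_\varepsilon\}$, of size at most $C_\varepsilon\rho_k$, with
$$Q_{ij}^0\ge-\varepsilon(\rho_i^2+\rho_j^2),\qquad Q_{ij}^n\ge\tfrac\kappa2\|u_i^n-u_j^n\|^2\quad(n\ge1).$$
\end{lemma}

\begin{proof}
We use large integers $K$, $W$ and $W'$, chosen in this order. The constants $c,C$ do not depend on them.

\emph{One piece.} Fix $s>\tau$ and let $e=s+W+\tau$. Put $\xi_k=x_s'$ for $k<s$, $\xi_k=x_k$ for $s\le k<s+W$, and
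$$\xi_k=\Big(\xi_{k-1}-\sum_{n\ge1}\nabla f_n(\xi_{k-1-\tau^n_{k-1}})\Big)'\qquad(s+W\le k\le e).$$
Define scalars $\zeta_k\ge0$ by $\zeta_k=0$ for $k<s$ and
$$\zeta_k^2=K^2\rho_s^2\min\{k-s+1,\tau+1\}^2+\frac1K\sum_{l=s}^k\rho_l^2\qquad(s\le k\le e).$$
The positions are $Z_k=(\xi_k-x_s',\zeta_k)$. For $k>e$ define them, and with them $\xi_k$ and $\zeta_k$, by
$$Z_k=\max\{1-(k-e)/W',0\}\,Z_e .$$
Since $\cX$ is convex, $\xi_k\in\cX$ outside $[s,s+W)$. For $n\ge1$ put $U_k^n=(\nabla f_n(\xi_k),0)$ and $\phi_k^n=f_n(\xi_k)$. Define $U_k^0=(v_k,\zeta_{k-1}-\zeta_k)$ by \eqref{rec}, and put
$$\phi_k^0=h(\xi_k)+\delta\|Z_k\|,\qquad\delta=\|Z_e\|/W' .$$
By \eqref{size}, $\|v_k\|+\|\xi_k-\xi_{k-1}\|\le C\rho_k$ for $s\le k\le e$. Together with \eqref{diff}, this gives
\begin{equation}\label{dom}
\|\xi_j-x_s'\|\le C\sqrt K\,\zeta_j\quad\text{for every }j .
\end{equation}

\emph{Its slacks for $n=0$.} If $i\notin[s,e]$, then $\xi_i$ minimizes $h$ and $U_i^0$ is a subgradient of $\delta\|\cdot\|$ at $Z_i$. So $Q_{ij}^0\ge0$.

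Let $i\in[s,e]$. By \eqref{size}, $\|Z_e\|\|Z_i\|/\rho_i^2$ is bounded in terms of $K$ and $W$. Choose $W'$ so that $\delta\|Z_i\|\le\rho_i^2/K$. Since $0\le\zeta_{i-1}\le\zeta_i$, we get
$$Q^0_{ij}\ge A_{ij}+(\zeta_i-\zeta_{i-1})\zeta_j-(\zeta_i^2-\zeta_{i-1}^2)-\rho_i^2/K,$$
where $A_{ij}=h(\xi_j)-h(\xi_i)+\langle v_i,\xi_i-\xi_j\rangle$. There are three cases.
\begin{itemize}
\item Let $s\le i\le s+\tau$. By \eqref{dom}, $A_{ij}\ge-C\rho_i^2-C\sqrt K\rho_i\zeta_j$. Also $\zeta_i\le CK\rho_i$ and $\zeta_i^2-\zeta_{i-1}^2\ge K^2\rho_s^2$, so $\zeta_i-\zeta_{i-1}\ge cK\rho_i$. For large $K$ the total coefficient of $\zeta_j$ is nonnegative. Hence $Q_{ij}^0\ge-CK^2\rho_i^2$.
\item Let $s+\tau<i<s+W$. Then $v_i=u_i^0\in\partial h(\xi_i)$, so $A_{ij}\ge0$. Hence $Q_{ij}^0\ge-2\rho_i^2/K$.
\item Let $s+W\le i\le e$. Then $h(\xi_i)=0$ and $v_i$ is normal to $\cX$ at $\xi_i$, so $A_{ij}\ge-\|v_i\|\,d(\xi_j,\cX)$. Hence $Q_{ij}^0\ge-C\rho_i\rho_j-2\rho_i^2/K$.
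\end{itemize}

\emph{The sum.} Add the pieces over all $s>\tau$ with weights $1/W$, and let $i,j\ge W+\tau$. For fixed $i$, the first and third cases each occur for at most $\tau+1$ values of $s$, and the second for at most $W$. Therefore
$$Q_{ij}^0\ge-(CK^2/W+2/K)(\rho_i^2+\rho_j^2).$$
Choose $K$, and then $W$, so that the factor is at most $\varepsilon$.

For $n\ge1$, each piece consists of true values and gradients of $f_n$, so it satisfies \eqref{margin}. Its slope at $k$ is $(u_k^n,0)$ on $[s,s+W)$ and zero elsewhere. With $\vartheta=\min\{|i-j|/W,1\}$, the sum has
$$Q_{ij}^n\ge\kappa\big[(1-\vartheta)\|u_i^n-u_j^n\|^2+\vartheta(\|u_i^n\|^2+\|u_j^n\|^2)\big]\ge\tfrac\kappa2\|u_i^n-u_j^n\|^2 .$$
Finally, the piece starting at $s$ vanishes outside $[s,e+W']$, an interval of fixed length. So \eqref{size} gives the size bound.
\end{proof}

\subsection{Proof of Lemma \ref{lift}}
Take $m$ from Lemma~\ref{far}, which does not depend on $\nu$. Then take $J$ and $\nu=1/J$ from Lemma~\ref{near}. This fixes $\rho_k$, and \eqref{size} gives the required bounds on it. Write $\delta^n_{ij}=\|u_i^n-u_j^n\|$ for $n\ge1$, and $\delta_{ij}^0=0$. All indices below exceed a sufficiently large uniform $k_0$.

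Add the probes $\rho,Y^1,\dots,Y^J$. Their sum has size at most $C\rho_k$. Each input satisfies $\|e_i^n-e_j^n\|\le\delta_{ij}^n$. By \eqref{pslack}, \eqref{size} and Lemma~\ref{near}, the slacks of the sum are at least
$$c(\rho_i^2+\rho_j^2)\mathbf 1_{\{0<|i-j|\le m\}}-C\delta_{ij}^n\rho_j-C(\delta_{ij}^n)^2 .$$
Add a large uniform multiple of this sum to the record of Lemma~\ref{far}. For all $i\ne j$, the result satisfies
$$Q_{ij}^n\ge\rho_i^2+\rho_j^2-C\delta_{ij}^n\rho_j-C(\delta_{ij}^n)^2\ge\tfrac12(\rho_i^2+\rho_j^2)-C_1(\delta_{ij}^n)^2$$
with a uniform $C_1>0$. Now add the record of Lemma~\ref{local} for $\varepsilon=\kappa/(8C_1)$, with weight $2C_1/\kappa$. For $n\ge1$ this cancels the last term. For $n=0$ it costs at most $\frac14(\rho_i^2+\rho_j^2)$. So all slacks with $i\neq j$ are at least $\frac14(\rho_i^2+\rho_j^2)$, and the size is at most $C\rho_k$. Taking the whole record with weight $4$ finishes the proof. \qed

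\subsection{Proof of Theorem \ref{thm}}
Consider a run with $D_0>0$ and its record from Lemma~\ref{lift}. Since $\|Z_i-Z_j\|^2\le C(\rho_i^2+\rho_j^2)$, the record satisfies \eqref{sc} with a uniform $\mu>0$. By \eqref{sym} for $n=0$ and the pair $(k,k+1)$, we have $\rho_k^2\le C\rho_k\|Z_{k+1}-Z_k\|$. Hence
$$D_k\le C\rho_k\le C\|Z_{k+1}-Z_k\|\qquad(k\ge k_0).$$
The slopes at the indices $k_0,\dots,k_0+\tau$ have norm at most $CD_0$. Apply Lemma~\ref{slow} with time origin $k_0+\tau$, which A3 permits, and with a small uniform $\varepsilon$. It gives a uniform $T_*\ge1$ such that $D_{T_*}\le D_0/2$. If $D_0=0$, the same inequality follows from \eqref{step}.

By A3, every tail of a run is a run. So $D_{k+T_*}\le D_k/2$ for all $k\geq0$. Together with $D_{k+1}\le CD_k$, this gives
$$D_k\le C\,2^{-k/T_*}D_0 .$$
By \eqref{step} the steps are summable. Hence $x_k$ converges to some $x_\infty\in\cX$, and $\|x_k-x_\infty\|\le C\,2^{-k/T_*}D_0$. Moreover,
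$$\sum_{n=0}^Nf_n(x_{k+1})\le d_{k+1}\sum_{n=0}^N\|u^n_{k+1}\|\le CD_k^2,$$
and the left side equals $\alpha(\Phi(x_{k+1})-\Phi^*)$ for the original problem. With the standard initialization, $D_0=d(x_0,\cX)$. This proves \eqref{rate} with $q=4^{-1/T_*}$. \qed

\end{document}
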